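# A Short Proof of the $(2+\sqrt2)$-Approximation for Metric Labeling with the Truncated Linear Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekuri, Khanna, Naor and Zosin [1] proved that their linear program for metric labeling can be rounded with an expected loss of a factor $2+\sqrt2$ when the labels are integers and the metric is $d(i,j)=\min\{M,|i-j|\}$. Their analysis sorts pairs of labels by how they meet a random interval, and then treats three ranges of distances separately. We give a short, self-contained proof that needs neither classification. One iteration of the rounding is ordinary threshold rounding on a line, applied after the labels have been moved by a ramp function. The ratio is then determined by the area and the height of the ramp.

## 1 Introduction

An instance of the metric labeling problem of Kleinberg and Tardos [3] consists of a graph $G=(V,E)$ on $n$ vertices, edge weights $w(u,v)\ge0$, a set $L$ of $k$ labels with a metric $d$, and assignment costs $c(u,i)\ge 0$. One seeks a labeling $f:V\to L$ that minimizes

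$$Q(f)=\sum_{u\in V}c(u,f(u))+\sum_{(u,v)\in E}w(u,v)\,d(f(u),f(v)).$$

**The Truncated Linear Metric** Here the labels are integers and $d(i,j)=\min\{M,|i-j|\}$ for a number $M>0$. In image restoration, this metric favors gradual changes of intensity while charging a bounded price for a sharp boundary. Gupta and Tardos [2] found a 4-approximation by local search. Chekuri, Khanna, Naor and Zosin [1] introduced a linear program for arbitrary metrics. Their main new guarantee is the ratio $2+\sqrt2$ for the truncated linear metric [1, Theorem 3], and that theorem is our subject. Kumar, Veksler and Torr [5] later reached the same ratio by local search with minimum cuts, and Kumar and Dokania [4] related such algorithms to rounding procedures in general.

**Our Results** For the truncated linear metric on any finite set of integers, and for every $M>0$, we reprove that any solution of the linear program can be rounded to a labeling whose expected cost is at most $2+\sqrt2$ times its value. This gives both the approximation ratio and the bound on the integrality gap.

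The rounding repeatedly picks an interval of labels and assigns some vertices to it. We place all labels outside the interval at the point $0$, and those inside it at $M,M+1,M+2,\ldots$. The position of a label is thus given by a randomly shifted ramp. Threshold rounding loses nothing on a line, so it remains to bound the $\ell_1$ distance between two shifts of the ramp. This distance is at most twice the area of the ramp, and at most twice its height per unit of shift. These two bounds correspond to the two terms of $\min\{M,|i-j|\}$.

This argument removes three parts of the proof in [1].

- That proof estimates separately the probability that an iteration separates an edge and the cost when it does not. It uses a charging argument over internal, left crossing and right crossing pairs of labels (Lemmas 4.3 and 4.4 there). We use only the basic inequality for the line.
- It sums the charges in three cases, according to $|i-j|$ (Lemma 4.5 there). We use the triangle inequality twice, with no cases.
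- It needs an extension of the analysis to the non-integral interval length $\sqrt2M$. We use the integer $\lceil\sqrt2M\rceil$.

Several ingredients come from earlier work. The rounding procedure is that of [1], up to a reflection of the line, and its repeated trials go back to [3]. The optimality of threshold rounding on a line is classical (see [1, Section 3.2] and [6, Proposition 5]); we include a proof. The values of the ramp occur in [1] as the charges to crossing pairs. They also occur in the local search algorithms descending from [2, 5], as an overestimate of the cost of an edge with only one relabeled end. Pansari and Kumar [7, equation (6)] write this overestimate explicitly, with an extra label $0$. Our contribution is to map the fractional solution itself through the ramp, and to bound the result by area and height.

**Outline:** Section 2 recalls the linear program. Section 3 contains the whole proof. Section 4, which that proof does not need, derandomizes the algorithm for the labels $1,\ldots,k$ and deduces the bound of [1] for the truncated quadratic distance.

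## 2 The Linear Programming Formulation

The relaxation of [1] has non-negative variables $x(u,i)$ and $x(u,i,v,j)$, for vertices $u$, edges $(u,v)$ and labels $i,j$. Write $d_{LP}(u,v)=\sum_{i,j}d(i,j)\,x(u,i,v,j)$. The program is

$$\min\ \sum_{u\in V}\sum_{i}c(u,i)\,x(u,i)+\sum_{(u,v)\in E}w(u,v)\,d_{LP}(u,v)$$

subject to

$$\sum_i x(u,i)=1, \tag{1}$$

$$\sum_j x(u,i,v,j)=x(u,i),\qquad \sum_i x(u,i,v,j)=x(v,j). \tag{2}$$

Every labeling $f$ gives a feasible $\{0,1\}$-solution of value $Q(f)$. Hence the optimum of the program is at most the cost of the best labeling.

## 3 Approximation for the Truncated Linear Metric

Fix a feasible solution $x$ and an integer $m\ge1$, to be chosen later. Define the *ramp* $\varphi:\mathbb Z\to\mathbb R$ by

$$\varphi(t)=\begin{cases}M+t&\text{if }0\le t\le m-1,\\ 0&\text{otherwise.}\end{cases}$$

Let $S$ be the set of integers $\ell$ for which $[\ell,\ell+m-1]$ contains a label, and put $p=m/|S|$. Each label lies in exactly $m$ of these intervals, so $p\ge1/k$.

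**The rounding procedure:** Perform independent iterations of the following kind.

- Draw $\ell\in S$ and $\theta\in(0,1]$ uniformly and independently.
- Place each label $i$ at the point $\varphi(i-\ell)$. For every vertex $u$, let
$$F_u(y)=\sum_{i\,:\,\varphi(i-\ell)\le y}x(u,i),\qquad Y_u=\min\{y: F_u(y)\ge\theta\}.$$
- If $Y_u>0$, exactly one label sits at the point $Y_u$. *Offer* this label to $u$.

The label $f(u)$ is the first one offered to $u$, and we stop when every vertex has had an offer. By the definition of $Y_u$,

$$Y_u\le y\iff\theta\le F_u(y). \tag{3}$$

**Analysis:** The next two lemmas account for the vertices and the edges, respectively.

**Lemma 3.1** *Each iteration makes an offer to $u$ with probability $p$, and $\mathbf{Pr}[f(u)=i]=x(u,i)$.*

*Proof.* Label $i$ is placed at a positive point with probability $p$. It is then alone at that point, so by (3) it is offered to $u$ with probability $x(u,i)$. By (1), an offer is made with probability $p$. Given that an offer is made, it is $i$ with probability $x(u,i)$. □

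**Lemma 3.2** *Every edge $(u,v)$ satisfies $\mathbf E[d(f(u),f(v))]\le\rho\, d_{LP}(u,v)$, where*

$$\rho=2+\max\left\{\frac{m-1}{M},\ \frac{2(M-1)}{m}\right\}.$$

**Theorem 1** *Let the labels be integers and let $d(i,j)=\min\{M,|i-j|\}$ with $M>0$. Then the linear program has integrality gap at most $2+\sqrt2$, and metric labeling has a randomized $(2+\sqrt2)$-approximation algorithm.*

*Proof.* Take $m=\lceil\sqrt2M\rceil$. Then $m-1<\sqrt2M\le m$, so $\rho<2+\sqrt2$. By Lemmas 3.1 and 3.2, $\mathbf E[Q(f)]$ is at most $\rho$ times the value of $x$. Apply this to an optimal $x$. Each vertex waits an expected $1/p\le k$ iterations for an offer, so the expected running time is polynomial. □

It remains to prove Lemma 3.2. We first show that threshold rounding loses nothing on the line where the labels were placed.

**Lemma 3.3** *For every edge $(u,v)$ and every $\ell\in S$,*

$$\mathbf E\big[\,|Y_u-Y_v|\ \big|\ \ell\,\big]\le\sum_{i,j}x(u,i,v,j)\,|\varphi(i-\ell)-\varphi(j-\ell)|.$$

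*Proof.* We use the identity $|a-b|=\int\big|\mathbf 1[a\le y]-\mathbf 1[b\le y]\big|\,dy$. Together with (3), it shows that the left side equals $\int|F_u(y)-F_v(y)|\,dy$. By (2),

$$F_u(y)-F_v(y)=\sum_{i,j}x(u,i,v,j)\,\big(\mathbf 1[\varphi(i-\ell)\le y]-\mathbf 1[\varphi(j-\ell)\le y]\big).$$

Apply the triangle inequality, integrate over $y$, and use the identity again. □

Next we compare two shifts of the ramp.

**Lemma 3.4** *For all labels $i$ and $j$,*

$$\sum_{\ell\in\mathbb Z}|\varphi(i-\ell)-\varphi(j-\ell)|\le\rho\, m\, d(i,j).$$

*Proof.* The sum is at most twice the area of the ramp, which is

$$2\sum_t\varphi(t)=m(2M+m-1)\le\rho\, m M.$$

The ramp rises from $0$ to $M+m-1$ and then drops back to $0$. A shift by one therefore moves it, in $\ell_1$, by twice its height:

$$\sum_t|\varphi(t+1)-\varphi(t)|=2(M+m-1)\le\rho\, m.$$

By the triangle inequality over $|i-j|$ unit shifts, the sum is also at most $\rho\, m\,|i-j|$. □

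**Proof of Lemma 3.2.** Average Lemma 3.3 over $\ell\in S$ and apply Lemma 3.4. For a single iteration, this gives

$$\mathbf E\,|Y_u-Y_v|\le \rho\,p\,d_{LP}(u,v). \tag{4}$$

Let $A$ be the event that an iteration makes an offer to at least one of $u$ and $v$, and consider the first iteration in which $A$ occurs. If both vertices receive an offer, then $|Y_u-Y_v|=|f(u)-f(v)|$. If only one does, then $|Y_u-Y_v|\ge M$. Either way $d(f(u),f(v))\le|Y_u-Y_v|$, whatever happens later.

The iterations are independent and identically distributed, so this one is distributed as a single iteration conditioned on $A$. Also $\mathbf{Pr}[A]\ge p$ by Lemma 3.1. Hence

$$\mathbf E[d(f(u),f(v))]\le\mathbf E\big[\,|Y_u-Y_v|\ \big|\ A\,\big]\le\frac{\mathbf E\,|Y_u-Y_v|}{p}\le\rho\,d_{LP}(u,v).\qquad\square$$

For $M=m=1$ we get $\rho=2$, which is the bound of [3] for the uniform metric.

## 4 Two Consequences

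### 4.1 A Deterministic Algorithm

A standard averaging argument removes the randomness.

**Theorem 2** *For the labels $1,\ldots,k$, the algorithm of Theorem 1 can be made deterministic, with the same ratio and polynomial running time.*

*Proof.* Let $U\ne\emptyset$ be the set of vertices that are still unlabeled. For an outcome $(\ell,\theta)$, let $W\subseteq U$ be those that receive an offer. Define two quantities.

- The *payment* is the assignment cost of the offers to $W$, plus $\sum w(u,v)|Y_u-Y_v|$ over the edges inside $U$.
- The *credit* is the contribution to the LP objective of the vertices of $W$ and of the edges inside $U$ that meet $W$.

By the proof of Lemma 3.1 and by (4), the expected payment is at most $\rho$ times the expected credit. Both quantities vanish when $W=\emptyset$, and $W\neq\emptyset$ with positive probability. So some outcome with $W\ne\emptyset$ has payment at most $\rho$ times its credit. Accept its offers and repeat.

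Every vertex and edge is credited exactly once. Its final cost is covered by the payment of that iteration, as in the proof of Lemma 3.2. Thus $Q(f)$ is at most $\rho$ times the value of $x$.

We may assume $M\le k$, since this does not change $d$. Then $|S|\le3k$, and each $\ell$ gives at most $nk$ distinct outcomes as $\theta$ varies. All outcomes can therefore be examined in each of the at most $n$ iterations. □

### 4.2 The Truncated Quadratic Distance

The $O(\sqrt M)$ bound of [1, Theorem 4] follows by comparing distances.

**Theorem 3** *For integer labels and the distance $q(i,j)=\min\{M,|i-j|^2\}$ with $M\ge1$, the linear program has integrality gap at most $(2+\sqrt2)\sqrt M$.*

*Proof.* Let $d(i,j)=\min\{\sqrt M,|i-j|\}$. Then $q=d^2$, and the non-zero values of $d$ lie in $[1,\sqrt M]$. Hence $d\le q\le\sqrt M\,d$. The constraints (1) and (2) do not involve the distance, so an optimal solution for $q$ can be rounded as in Theorem 1 with respect to $d$. Assignment costs are preserved in expectation, and every edge satisfies

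$$\mathbf E[q(f(u),f(v))]\le(2+\sqrt2)\sqrt M\,d_{LP}(u,v)\le(2+\sqrt2)\sqrt M\sum_{i,j}q(i,j)\,x(u,i,v,j).\qquad\square$$
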